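# Short Completeness Proofs for the Causal Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Shpitser and Pearl (2008) showed that their algorithms **ID** and **IDC**, and hence do-calculus, compute every causal effect that is determined by a causal diagram and an observational distribution. We give a short, self-contained proof. A hedge allows one small change in the observational distribution to be produced in two ways, only one of which survives the intervention. A divisibility argument on two explicit polynomials shows that the query detects the difference. The proof treats conditional and unconditional effects together, and its counterexamples are binary and strictly positive. The same method characterizes the counterfactuals, conditional or not, that experiments determine.

**Keywords:** causal diagrams, identifiability, hedges, do-calculus, counterfactuals

## 1. Introduction

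Data gathered under one set of conditions are routinely used to reason about another. A farmer may ask whether fertilized fields give larger harvests, whether fertilizing a field will enlarge its harvest, or whether a field that failed last year would have done better with fertilizer. These questions concern association, intervention and counterfactuals, the three levels of the causal hierarchy. Given a causal diagram, the identification problem asks when a question at one level can be answered from the level below.

Shpitser and Pearl (2008) settled this problem for interventions, building on Tian and Pearl (2002). Their main theorem says that when their algorithm fails to compute an effect $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ from observations, no method can compute it. Huang and Valtorta (2006, 2008) obtained the unconditional case independently.

The difficulty is to build two positive models that agree on the observations and disagree on the query. The original proof places parity functions on a structure called a hedge, adds noise for positivity, and extends the models from the hedge down to the outcomes. Conditional effects need a further induction along a back-door path, with several base and inductive cases. Later treatments duplicate vertices for the extension (Sherman and Shpitser, 2018), retain the induction (Shpitser et al., 2022), or add a case analysis to a more general identification theorem (Kivva et al., 2022, 2023). A recent preprint, which we have seen only in excerpt, obtains positive and faithful counterexamples by extending elementary ones (arXiv:2612.11242).

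We instead start from a positive model on the whole diagram and perturb it. There is then nothing to extend, no positivity to restore, and no induction along paths. The entire counterexample argument consists of Lemmas 4–6 and Theorem 7. The only result on causal models that we assume is the soundness of do-calculus.

Several ingredients are borrowed. Hedges, and the cancellation of parities along bidirected edges, are due to Shpitser and Pearl. Perturbing the mechanisms of a bidirected-connected set together is the technique by which Evans (2018) computed the dimension of latent variable models, and Lemma 4 is a version of it. The inclusion–exclusion formula for noisy gates appears in Heckerman (1989). Cancelling common factors in a conditional query goes back to Tian (2004). Our contribution is the exact exchange in Lemma 5 and its combination with divisibility.

Section 2 fixes notation and Section 3 proves the main theorem. Section 4 applies the method to counterfactuals, where we prove the graphical characterization in an amended form and explain the amendments. The appendix checks the algorithms and proves two lemmas needed only for counterfactuals.

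## 2. Notation and Definitions

A *causal diagram* $G$ has a finite vertex set $\mathbf V$, directed edges forming no cycle, and bidirected edges. We write $G_T$ for the subgraph induced by $T$, and $G\setminus\mathbf X$ for $G_{\mathbf V\setminus\mathbf X}$. The set of ancestors $An(\mathbf Y)_G$ includes $\mathbf Y$. A nonempty set $T$ is *c-connected* if the bidirected edges of $G_T$ connect it. The *c-components* of a set are its maximal c-connected subsets. Lowercase letters denote values.

**Definition 1 (model)** *A model for $G$ has independent unobserved variables, one on each bidirected edge and one private to each vertex. Each $V\in\mathbf V$ has a finite domain and is a function of its parents, its private variable, and the variables on its bidirected edges. The model is positive if $P(\mathbf v)>0$ for all $\mathbf v$.*

The action $do(\mathbf x)$ replaces the functions of $\mathbf X$ by constants, giving variables $V_{\mathbf x}$ with distribution $P_{\mathbf x}$. The collection of all these distributions is $P_*$.

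**Definition 2 (identifiability)** *A query is identifiable from $P(\mathbf v)$, or from $P_*$, if any two positive models for $G$ that agree on these data, and in which the query is defined, agree on the query. The domains may be any finite sets containing the values named in the query.*

Fixing the unobserved variables turns the function of $V$ into a *table* $\tau_V$, which maps parent values to values of $V$ (Balke and Pearl, 1994). Given the values $\mathbf u$ on the bidirected edges, the tables are independent. The *kernel* of $V$ is $k_V(v\mid pa,\mathbf u)=P(\tau_V(pa)=v\mid\mathbf u)$. For an action $do(\mathbf x)$ and a conjunction $\gamma$ of counterfactual events,

$$P_{\mathbf x}(\mathbf v\setminus\mathbf x)=E_{\mathbf u}\prod_{V\notin\mathbf X}k_V(v\mid pa,\mathbf u),\tag{1}$$

$$P(\gamma)=E_{\mathbf u}\sum_{\tau\text{ satisfying }\gamma}\ \prod_V P(\tau_V\mid\mathbf u).\tag{2}$$

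Any choice of kernels, or of table laws, is realized by a model, provided the choice for $V$ uses only the edge variables at $V$.

We write $\theta_V$ for the kernel of $V$ in Section 3, and for its table law in Section 4. We use only finite edge variables, so $\theta_V$ is a finite list of probability vectors. Taking all but one entry of each vector as coordinates, (1) and (2) are polynomials of degree at most one in each block $\theta_V$. We call $\theta$ *positive* if all its entries are.

A *direction* $h_V$ is a list of the same shape as $\theta_V$ whose vectors sum to zero. For a family $h=(h_V)_{V\in S}$, let $\partial_h$ be the composition of the corresponding directional derivatives. In (1) and (2), it replaces $\theta_V$ by $h_V$ for every $V\in S$, and it gives zero if one of these blocks is absent.

Finally, $G_{\overline{\mathbf X}\,\underline{\mathbf Z}}$ is $G$ without the edges that have an arrowhead at $\mathbf X$ and the arrows that leave $\mathbf Z$. A path is *open* given $\mathbf W$ if no non-collider on it is in $\mathbf W$ and every collider is an ancestor of $\mathbf W$. The symbol $\perp$ says that no path is open. We use these sound rules of do-calculus (Pearl, 1995):

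- Rule 2: $P_{\mathbf x,\mathbf z}(\mathbf y\mid\mathbf w)=P_{\mathbf x}(\mathbf y\mid\mathbf z,\mathbf w)$ if $\mathbf Y\perp\mathbf Z\mid\mathbf X,\mathbf W$ in $G_{\overline{\mathbf X}\,\underline{\mathbf Z}}$.
- Rule 3, without evidence: $P_{\mathbf x,\mathbf z}(\mathbf y)=P_{\mathbf x}(\mathbf y)$ if $\mathbf Y\perp\mathbf Z\mid\mathbf X$ in $G_{\overline{\mathbf X\cup\mathbf Z}}$.

## 3. Identification of Causal Effects

In this section $\mathbf X,\mathbf Y,\mathbf Z$ are disjoint, $\mathbf Y$ is nonempty, and identification is from $P(\mathbf v)$.

Consider first the diagram with edges $X\to Y$ and $X\leftrightarrow Y$. We can change $P(y\mid x)$ slightly by changing the mechanism of $Y$. We can produce the same change by letting both mechanisms fluctuate with mean zero, in step with their hidden common cause. Under $do(x)$ the first change persists and the second averages out. A hedge is what allows the same exchange in a general diagram.

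**Definition 3 (hedge)** *A hedge for $P_{\mathbf x}(\mathbf y)$ is a pair of c-connected sets $S\subset F$ such that $S\subseteq An(\mathbf Y)_{G\setminus\mathbf X}$, $F$ meets $\mathbf X$, and every vertex of $F\setminus S$ has a child in $F$.*

Shpitser and Pearl define a hedge as two nested C-forests with the same roots. The vertex sets of those forests satisfy Definition 3. Conversely, we recover such forests, with root set $S$, by keeping the bidirected edges in $F$ and one arrow from each vertex of $F\setminus S$ to a child in $F$.

Our first lemma realizes mixed derivatives exactly.

**Lemma 4 (perturbation lemma)** *Let $\theta$ be positive, let $F$ be c-connected, and let $h^1,\dots,h^m$ be families of directions on $F$. For all small $\varepsilon>0$ there is a model with positive parameters in which each probability $P$ in (1), or in (2) if $\theta$ consists of table laws, becomes $P+\varepsilon\sum_j\partial_{h^j}P$.*

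**Proof** Append $m$ independent fair signs to the variable on each bidirected edge of $G_F$. Let $\sigma_V^j$ be the product of the $j$th signs on the edges at $V$. For $B\subseteq F$, the product $\prod_{V\in B}\sigma_V^j$ equals the product of the $j$th signs on the edges between $B$ and $F\setminus B$. Its mean is $1$ if $B$ is $\emptyset$ or $F$, and $0$ otherwise.

For each $V\in F$, replace $\theta_V$ by
$$\theta_V+\varepsilon^{1/|F|}\sum_j\sigma_V^jh_V^j,$$
which is positive for small $\varepsilon$. Expand (1) or (2) and average over the signs. A term survives exactly when no vertex contributes a direction, or all vertices of $F$ contribute directions with the same index $j$. ∎

**Lemma 5 (exchange lemma)** *Let $S\subset F$ be a hedge for an effect of $do(\mathbf x)$. Let the variables in $\mathbf V$ be binary, let $\theta$ be positive, and let $h$ be a family of directions on $S$. For all small $\varepsilon>0$ there are two positive models with the same observational distribution whose distributions under $do(\mathbf x)$ are $P_{\mathbf x}+\varepsilon\partial_hP_{\mathbf x}$ and $P_{\mathbf x}$.*

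**Proof** The first model is given by Lemma 4, applied to $S$ and $h$.

For each assignment $a$ to $F\setminus S$, let $I_V^a$ be the indicator that the parents of $V$ in $F\setminus S$ agree with $a$. Define directions on $F$ by
$$h_V^a(v\mid pa,\mathbf u)=\begin{cases}I_V^a\,h_V(v\mid pa,\mathbf u),&V\in S,\\ I_V^a\,(-1)^{v-a_V}\,k_V(a_V\mid pa,\mathbf u),&V\in F\setminus S.\end{cases}$$
Every vertex of $F\setminus S$ has a child in $F$, so $\prod_{V\in F}I_V^a$ is the indicator that $F\setminus S$ takes the value $a$. Hence
$$\sum_a\prod_{V\in F}h_V^a=\prod_{V\in S}h_V\prod_{V\in F\setminus S}k_V,$$
and therefore $\sum_a\partial_{h^a}P(\mathbf v)=\partial_hP(\mathbf v)$. So Lemma 4, applied to $F$ and the $h^a$, gives a second model with the same observational distribution as the first. Since $F$ meets $\mathbf X$, whose kernels are absent from (1), every $\partial_{h^a}P_{\mathbf x}$ is zero. ∎

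A ratio $N/M$ is unchanged by adding $\varepsilon\partial_hN$ to $N$ and $\varepsilon\partial_hM$ to $M$ exactly when $M\,\partial_hN=N\,\partial_hM$. As an identity of polynomials, this forces a cancellation.

**Lemma 6** *Let $N,M$ be polynomials of degree at most one in each of some disjoint blocks of variables, and let $\partial$ take one directional derivative in each block. If $\partial N\neq0$ and $M\,\partial N=N\,\partial M$, then every irreducible factor of $N$ that involves one of these blocks divides $M$.*

**Proof** The factor divides $M\,\partial N$. It cannot divide $\partial N$, which is nonzero and involves none of the blocks. ∎

Call the evidence in $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ *irremovable* if rule 2 turns no single $Z\in\mathbf Z$ into an action. Empty evidence is irremovable.

**Theorem 7** *Suppose the evidence in $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is irremovable and there is a hedge $S\subset F$ for $P_{\mathbf x}(\mathbf y,\mathbf z)$. Then two positive models with binary observed variables agree on $P(\mathbf v)$ and disagree on $P_{\mathbf x}(\mathbf y\mid\mathbf z)$.*

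**Proof** Label the values so that $\mathbf y$ is all ones and $\mathbf z$ is all zeros. Put $N=P_{\mathbf x}(\mathbf y,\mathbf z)$ and $M=P_{\mathbf x}(\mathbf z)$. By Lemma 5, it suffices to find directions $h$ on $S$ and a positive $\theta$ at which $M\,\partial_hN\ne N\,\partial_hM$. By continuity, we may drop the requirement that $\theta$ be positive.

*The graph.* In $G\setminus\mathbf X$, draw each edge variable as a common parent of the two ends of its edge. Keep only the ancestors of $\mathbf Y\cup\mathbf Z$, and delete the arrows leaving $\mathbf Z$. Call the result $H$, and write $A(J)=An(J)_H$. Its vertex set is $A(\mathbf Y\cup\mathbf Z)$, which contains $S$.

Every vertex of $H$ is joined to $\mathbf Y$ by a path in $H$. It is enough to check this for $Z\in\mathbf Z$. Irremovability gives a path from $Z$ to $\mathbf Y$ in $G_{\overline{\mathbf X}\,\underline Z}$ that is open given $\mathbf X\cup\mathbf Z\setminus\{Z\}$. Being open, it avoids $\mathbf X$ and uses no arrow leaving $\mathbf Z$. Each of its vertices is an ancestor in $G\setminus\mathbf X$ of an endpoint or a collider, and thus of $\mathbf Y\cup\mathbf Z$. So the path lies in $H$.

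*The model.* Give each vertex $W$ of $H$ a private bit that equals $1$ with probability $q_W$. Let $W$ be the conjunction of this bit and its parents in $H$. The remaining mechanisms are arbitrary. The kernel $k_V$ is affine in $q_V$, and we take $h_V=\partial k_V/\partial q_V$ for $V\in S$, so that $\partial_h=\prod_{V\in S}\partial/\partial q_V$.

Write $q^B=\prod_{W\in B}q_W$. A set $J$ of vertices is all ones with probability $q^{A(J)}$. By inclusion–exclusion,
$$N=\sum_{J\subseteq\mathbf Z}(-1)^{|J|}q^{A(\mathbf Y\cup J)},\qquad M=\sum_{J\subseteq\mathbf Z}(-1)^{|J|}q^{A(J)}.$$
In each sum, the monomial indexed by $J$ contains $q_Z$, for $Z\in\mathbf Z$, exactly when $Z\in J$. So no terms cancel. Since $S\subseteq A(\mathbf Y\cup\mathbf Z)$, we have $\partial_hN\neq0$. If $\mathbf Z$ is empty, then $M=1$ and $\partial_hM=0$, and we are done.

*Divisibility.* Suppose that $M\,\partial_hN=N\,\partial_hM$ identically in $q$. Choose $V\in S$, let $C$ be the irreducible factor of $N$ involving $q_V$, and let $B$ be the set of vertices whose variables occur in $C$. By Lemma 6, $C$ divides $M$. Both $N$ and $M$ have degree at most one in each variable, so $N/C$ and $M/C$ involve no variable from $B$. Both $C$ and $M/C$ have nonzero constant terms, because $M$ does.

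For $W\in A(\mathbf Y)$, the variable $q_W$ divides $N$ but not $C$, so it divides $N/C$. Hence $A(\mathbf Y)$ is disjoint from $B$.

For $Z\in\mathbf Z$, the monomial $q^{A(Z)}$ of $M$ is the product of the monomial $q^{A(Z)\cap B}$ of $C$ and the monomial $q^{A(Z)\setminus B}$ of $M/C$. As the constant terms are nonzero, these two monomials also occur in $M$. One of them contains $q_Z$, and every monomial of $M$ containing $q_Z$ is divisible by $q^{A(Z)}$. Hence $A(Z)$ is contained in $B$ or disjoint from it.

Every edge of $H$ lies within $A(\mathbf Y)$ or within some $A(Z)$, so no edge joins $B$ to its complement. But $V\in B$ is joined by a path to $\mathbf Y$, which is disjoint from $B$. This is a contradiction. ∎

The theorem carries over to any prescribed finite domains with at least two values each. Split each domain into two classes, run the binary models on the classes, and draw each value uniformly from its class. Also, the condition on $\theta$ in the proof is open, so we may require every mechanism to depend on all of its arguments.

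It remains to connect Theorem 7 with the algorithms, which are restated in Figure 1.

---

**ID**$(\mathbf Y,\mathbf X,T,Q)$, first called with $T=\mathbf V$ and $Q=P(\mathbf v)$:

1. If $\mathbf X=\emptyset$, return $\sum_{t\setminus\mathbf y}Q$.
2. If $A=An(\mathbf Y)_{G_T}$ differs from $T$, return **ID**$(\mathbf Y,\mathbf X\cap A,A,\sum_{t\setminus a}Q)$.
3. If $D=An(\mathbf Y)_{G_{T\setminus\mathbf X}}$ differs from $T\setminus\mathbf X$, return **ID**$(\mathbf Y,T\setminus D,T,Q)$.
4. If $D$ has c-components $S_1,\dots,S_k$ with $k>1$, return $\sum_{d\setminus\mathbf y}\prod_i$ **ID**$(S_i,T\setminus S_i,T,Q)$.
5. If $T$ is c-connected, fail.
6. If $D$ is a c-component of $T$, return $\sum_{d\setminus\mathbf y}Q_D$.
7. Let $S$ be the c-component of $T$ containing $D$. Return **ID**$(\mathbf Y,\mathbf X\cap S,S,Q_S)$.

**IDC**$(\mathbf Y,\mathbf X,\mathbf Z)$:

1. While rule 2 turns some $Z\in\mathbf Z$ into an action, move $Z$ from $\mathbf Z$ to $\mathbf X$.
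2. Compute $P'=P_{\mathbf x}(\mathbf y,\mathbf z)$ with **ID** and return $P'/\sum_{\mathbf y}P'$.

**Figure 1:** The algorithms of Shpitser and Pearl (2008). Here $Q_S=\prod_{V\in S}Q(v\mid t_{<V})$, where $T_{<V}$ is the part of $T$ before $V$ in a fixed topological order. Failure of any call is failure of the algorithm.

---

The next two facts are known. The appendix proves them directly.

**Lemma 8 (soundness)** *The algorithms terminate. Any expression they return equals the query, by a derivation using only do-calculus and probability theory.*

**Lemma 9** *If **ID** fails on $P_{\mathbf x}(\mathbf y)$, there is a hedge for $P_{\mathbf x}(\mathbf y)$.*

**Theorem 10 (completeness)**

*(a) **ID** and **IDC** succeed exactly on the identifiable queries.*

*(b) Do-calculus and probability theory suffice to compute every identifiable effect $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ from $P(\mathbf v)$.*

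*(c) $P_{\mathbf x}(\mathbf y)$ is identifiable if and only if there is no hedge for it.*

*(d) If the evidence is irremovable, $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ is identifiable if and only if $P_{\mathbf x}(\mathbf y,\mathbf z)$ is.*

**Proof** Line 1 of **IDC** preserves the query and leaves irremovable evidence. For such a query, non-identifiability implies that **ID** fails on $P_{\mathbf x}(\mathbf y,\mathbf z)$, by Lemma 8. Failure implies a hedge for $P_{\mathbf x}(\mathbf y,\mathbf z)$, by Lemma 9. A hedge implies non-identifiability, by Theorem 7. So the three conditions are equivalent, including when $\mathbf Z=\emptyset$. This gives (a), (c) and (d), and Lemma 8 then gives (b). ∎

This covers Theorems 17–19 and 21–23 of Shpitser and Pearl (2008). Part (c) is the corrected form of their Theorem 19. The printed version also allows hedges for subqueries, and is false (Shpitser, 2023).

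## 4. Identification of Counterfactuals

We now identify $P(\gamma\mid\delta)$ from $P_*$, where $\gamma$ and $\delta$ are conjunctions of events $V_{\mathbf x}=v$. Lemmas 4 and 6 apply unchanged. We need a normal form for conjunctions, and a derivative that experiments cannot detect. Our normal form is a version of the counterfactual graph of Shpitser and Pearl. Related factorizations and criteria appear in Correa et al. (2021) and Park and Lee (2026).

A *$V$-term* is either a value of $V$ named in the query, called a constant, or an expression $V(\mathbf t)$, where $\mathbf t$ lists a $W$-term $t_W$ for each parent $W$. Tables give each term a value. Recursive substitution writes each $V_{\mathbf x}$ as a term, so a conjunction becomes a set of equations $t=c$ with $c$ constant.

To *reduce* the conjunction, repeat the following step. If the nonconstant left side of an equation $t=c$ occurs in another equation, replace it there by $c$. Discard equations $c=c$, and declare the conjunction inconsistent if two different constants are equated. Each step preserves the event and shortens the equations, so the process ends.

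The *nodes* of a reduced conjunction $\alpha$ are its distinct nonconstant subterms. A node $n$ has *label* $\ell(n)=c$ if $n=c$ is an equation. Otherwise it is *free*, and $\ell(n)=n$. The arguments of a node are constants or free nodes. Let $Var(\alpha)$ be the set of variables that have a node. Summing over the assignments $b$ of values to the free nodes, with $b(c)=c$ for constants, gives

$$P(\alpha)=\sum_b\prod_S P\Big(\tau_V(b(\mathbf t))=b(\ell(n))\text{ for all nodes }n=V(\mathbf t)\text{ with }V\in S\Big).\tag{3}$$

Here $S$ ranges over the c-components of $Var(\alpha)$, whose tables are independent of one another.

**Definition 11 (conflict)** *A node $n=V(\mathbf t)$ assigns the label $\ell(n)$ to $V$ and the label $t_W$ to each parent $W$. A c-component $S$ of $Var(\alpha)$ is conflicted if the nodes of its variables assign two different labels to some variable.*

If $S$ is not conflicted, each of its variables has one node, and the labels specify one assignment to $S$ and its parents. Its factor in (3) is then $P_{pa(S)\setminus s}(s)$, which $P_*$ supplies. For an example of a conflict, take the diagram $X\to Y$. The event $Y_x=y\wedge Y=y'$ becomes $Y(x)=y$, $Y(X())=y'$, and the component $\{Y\}$ assigns both $x$ and $X()$ to $X$.

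*Link* two variables of $Var(\alpha)$ if they share a bidirected edge, or if a node of one is an argument of a node of the other. The connected classes divide the equations of $\alpha$ into *pieces*. The pieces are independent events, so $P(\alpha)$ is the product of their probabilities.

For the next two lemmas, fix reduced forms of $\gamma\wedge\delta$ and $\delta$, and put a fair coin on each bidirected edge. Give each variable its named values, a value $\bot$, and more spare values than it has free nodes in either conjunction. Probabilities are polynomials in the table laws.

**Lemma 12** *If $S$ is a conflicted c-component of either conjunction $\alpha$, there are directions $h$ on $S$ such that $\partial_hP(\alpha)\ne0$, while $\partial_hP_{\mathbf x}=0$ for every action $do(\mathbf x)$, including the empty one.*

**Lemma 13** *The probability of a piece $\beta$ is an irreducible polynomial that involves $\theta_V$ for every $V\in Var(\beta)$. Different pieces have non-proportional probabilities.*

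**Theorem 14 (completeness)** *If $\gamma\wedge\delta$ is inconsistent, then $P(\gamma\mid\delta)$ is zero whenever it is defined. Otherwise, cancel the pieces common to $\gamma\wedge\delta$ and $\delta$. Then $P(\gamma\mid\delta)$ is identifiable from $P_*$ if and only if no remaining piece of either conjunction has a conflicted c-component.*

**Proof** The first claim holds because reduction preserves the event. Common pieces have positive probability when $P(\delta)>0$, so they cancel in $P(\gamma\wedge\delta)/P(\delta)$. If the remaining pieces have no conflict, (3) computes them from $P_*$.

Now let a remaining piece $\beta$ have a conflicted c-component $S$. Let $N$ be the probability of the conjunction containing $\beta$, and $M$ that of the other conjunction. Take $h$ from Lemma 12. By Lemma 13 and unique factorization, $P(\beta)$ is an irreducible factor of $N$ that involves the blocks of $S$ and does not divide $M$. By Lemma 6, $M\,\partial_hN\neq N\,\partial_hM$ at some positive $\theta$. The model $\theta$ and its perturbation from Lemma 4 agree on $P_*$ and disagree on $P(\gamma\mid\delta)$. The query is defined in both, since every choice of tables has positive probability. ∎

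Theorem 14 is our form of Theorems 31 and 32 of Shpitser and Pearl (2008). It concerns the procedure just described, and we do not claim it for the literal text of their algorithms ID\* and IDC\*. There are two amendments.

First, a summation index counts as a value when testing for conflicts. This is needed for the example above, which their Lemma 27 also lists as non-identifiable. Second, cancellation of pieces replaces line 4 of IDC\*. Read literally, that line turns $P(y\mid z_1,z_2)$ into $P(y\mid z_1)$ in the diagram $Y\to Z_1\leftarrow Z_2$, which is unsound.

In contrast to Section 3, the freedom to choose domains matters here. If $X$ takes only the values $x$ and $x'$, then $P(Y_x=y,X=x')=P_x(y)-P(x,y)$ in every diagram.

## 5. Conclusions

Both steps of the causal hierarchy admit the same completeness argument. A graphical obstruction, either a hedge or a conflict, yields two positive models that agree on the data and whose query probabilities differ by a mixed derivative. A conditional query can ignore this difference only if an irreducible factor cancels between its numerator and denominator, and the graph determines when that happens. For causal effects, this proves the completeness of **ID**, **IDC** and do-calculus with a single construction.

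## Appendix A.

We first check the algorithms. Associate with each call of **ID** the set $D=An(\mathbf Y)_{G_{T\setminus\mathbf X}}$. The recursive calls on lines 2, 3 and 7 leave $D$ and $\mathbf Y$ unchanged. Those on line 4 replace both by a c-component of $D$.

**Proof of Lemma 8** Each recursive call shrinks $T$, or keeps $T$ and shrinks $T\setminus\mathbf X$, so **ID** terminates. Put $Q[T]=P_{\mathbf v\setminus t}(t)$. We derive two identities due to Tian and Pearl.

(i) *If $A\subseteq T$ contains its ancestors in $G_T$, then $\sum_{t\setminus a}Q[T]=Q[A]$.* The vertices of $T\setminus A$ are isolated in $G_{\overline{\mathbf V\setminus A}}$, so this is rule 3.

(ii) *If $S$ is a c-component of $T$ and $V\in S$, then $Q[T](v\mid t_{<V})=Q[S](v\mid s_{<V})$.* By (i), we may delete the vertices after $V$ from both sets. Put $E=T\setminus S$. No bidirected edge joins $E$ to $S$. So in $G_{\overline{\mathbf V\setminus T}\,\underline E}$, an edge between $E$ and a vertex $W\notin E$ must be an arrow out of $W$. Since $V$ comes last in $T$, we have $W\ne V$. Thus every path from $E$ to $V$ has a non-collider in $(\mathbf V\setminus T)\cup S_{<V}$, and rule 2 applies.

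By (ii) and the chain rule, $Q=Q[T]$ implies $Q_S=Q[S]$, and every $Q[T]$ is the product of $Q[S]$ over its c-components. Together with (i), this shows that each call has $Q=Q[T]$.

By induction, each successful call returns $\sum_{d\setminus\mathbf y}Q[D]$. Line 1 uses (i), line 4 uses the product formula, and line 6 uses $Q_D=Q[D]$. The other lines preserve $D$ and $\mathbf Y$. For the first call, this sum is $P_{\mathbf x}(\mathbf y)$, by (i) applied to $D\subseteq\mathbf V\setminus\mathbf X$. Finally, **IDC** adds only finitely many uses of rule 2 and one conditioning. ∎

**Proof of Lemma 9** Let $\mathbf X_0$ and $D_0$ belong to the first call. In the failing call, $D$ is c-connected, so it is a c-component of $D_0$. The set $T$ is c-connected by line 5 and strictly contains $D$ by line 1. By line 2, every vertex of $T$ has a directed path in $G_T$ to $D$. In particular, every vertex of $T\setminus D$ has a child in $T$.

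If $T$ missed $\mathbf X_0$, these paths would give $T\subseteq D_0$, contradicting the maximality of $D$. So $D\subset T$ is a hedge for the original query. ∎

The remaining proofs use one construction. Given a reduced conjunction $\alpha$, let $b$ assign distinct spare values to its free nodes and fix all constants. The *canonical tables* have the entry $\tau_V(b(\mathbf t))=b(\ell(n))$ for each node $n=V(\mathbf t)$, and $\bot$ everywhere else. Different nodes occupy different entries, and any input containing $\bot$ gives $\bot$.

To *erase* a node is to change its entry to $\bot$. By induction on terms, a node $n$ evaluates to $\bot$ if it or one of its subterms is erased, and to $b(\ell(n))$ otherwise. So $\alpha$ holds exactly when nothing is erased.

**Proof of Lemma 12** For $V\in S$ and each set $J$ of its nodes, let $h_V$ give weight $(-1)^{|J|}$ to the canonical table with $J$ erased, regardless of the coins. The weights sum to zero. When the other tables are canonical, (2) gives $\partial_hP(\alpha)=1$.

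Suppose $\partial_hP_{\mathbf x}(\mathbf v\setminus\mathbf x)\neq0$. By (1), $\mathbf X$ misses $S$, and for each $V\in S$ the tables with $\tau_V(pa)=v$ have nonzero total weight under $h_V$. If some node of $V$ occupied an entry other than $pa$, erasing and restoring it would cancel these weights in pairs. So $V$ has a single node $n=V(\mathbf t)$, with $b(\mathbf t)=pa$ and $v\in\{b(\ell(n)),\bot\}$.

It follows that no parent $W$ of a member of $S$ has the value $\bot$ in $\mathbf v$, and that $b$ maps every label assigned to $W$ to its value in $\mathbf v$. As $b$ is injective, $W$ receives only one label. Any other variable receives at most the label of its single node. So $S$ is not conflicted, a contradiction. ∎

The last proof uses the rectangle argument familiar from communication complexity (Kushilevitz and Nisan, 1997), and reproves a case of the uniqueness of reduced ground rewriting systems (see Snyder, 1993).

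**Proof of Lemma 13** Take canonical tables for $\beta$. Erasing a node of $V$ changes $P(\beta)$ from $1$ to $0$, so $P(\beta)$ involves $\theta_V$. It involves no block outside $Var(\beta)$.

Suppose $P(\beta)$ is a product of two nonconstant polynomials. Each block occurs in only one factor, so some linked variables $W,V$ belong to different factors. If $P(\beta)$ is nonzero at $\theta$ and at $\theta'$, it is then nonzero at the hybrid that takes the blocks in the factor of $W$ from $\theta$ and the others from $\theta'$. Each kind of link contradicts this.

- Suppose $W\leftrightarrow V$. Use canonical tables, but erase the nodes of both variables when the coin on this edge shows heads (for $\theta$) or tails (for $\theta'$). Then $P(\beta)$ is $1/2$ at both points and $0$ at the hybrid.
- Suppose a free node $n$ of $W$ is an argument of a node $m$ of $V$. Let $\theta,\theta'$ be the canonical tables for assignments $b,b'$ that differ only at $n$. Then $P(\beta)=1$ at both points. In the hybrid, $n$ evaluates to $b(n)$, which $b'$ does not use. So $m$ evaluates to $\bot$, and $P(\beta)=0$.

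Thus $P(\beta)$ is irreducible.

Now suppose different pieces $\beta,\beta'$ have proportional probabilities. Evaluating at deterministic tables shows that the same tables satisfy both. Choose a shortest equation $t=c$ belonging to just one of them, say $\beta'$. It holds in the canonical tables of $\beta$, so there no subterm of $t$ evaluates to $\bot$.

Let $t'$ be a minimal nonconstant subterm of $t$ that evaluates to a named value, say $c'$. Its proper nonconstant subterms have spare values. Working outwards and using the injectivity of $b$, we see that each is a free node of $\beta$, and then that $t'=c'$ is an equation of $\beta$. So $t'\ne t$. The shorter equation $t'=c'$ therefore belongs to $\beta'$ as well. But $t'$ occurs in $t$, so $\beta'$ is not reduced, a contradiction. ∎
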